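# TUNING ALONG THE ENTIRE SOLUTION PATH OF MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The path algorithms of Hastie et al. (2004) and Lee and Cui (2006) allow a validation error to be minimized over all values of the regularization parameter of a support vector machine (SVM). We ask whether the resulting classifier is consistent, and show that for the Gaussian kernel the answer depends on the dimension. For $n$ training cases in $\mathbb R^p$ with a bounded density and exponential tails, selection from the entire multicategory path costs no more, up to logarithms, than fitting $n^{1/p}$ parameters. A tuning set of size $n$ therefore gives consistency when $p\ge2$. In Hilbert space, hold-out, $V$-fold and leave-one-out tuning are each inconsistent for some fixed, compactly supported distribution. There, hold-out tuning is consistent for all compactly supported distributions if and only if the ratio of tuning to training cases tends to infinity.

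*Key words and phrases:* Classification, consistency, cross-validation, multicategory support vector machine, oracle inequality, solution path.

## 1. Introduction

A regularization method produces a family of fits indexed by a parameter $\lambda$, and it becomes an estimator only when a rule for choosing $\lambda$ is supplied. Hastie, Rosset, Tibshirani and Zhu (2004) showed how to compute the whole family for the binary SVM. Lee and Cui (2006) did so for the multicategory SVM (MSVM) of Lee, Lin and Wahba (2004). A main purpose of these algorithms is to dispense with a grid of values chosen by the user. In their example, Lee and Cui trace the path for a Gaussian kernel in the plane and minimize the error rate on a tuning set as large as the training set. They leave the model selection issues raised by the path for further study.

This paper concerns the most basic of those issues: does the error rate of a classifier selected from the entire path converge to the Bayes error rate? Consistency is known for suitable deterministic sequences $\lambda_n$ (Steinwart (2005), Zhang (2004)) and for validation over finite grids (Steinwart and Christmann (2008, Chapter 6)). For a continuum of values, Lecué and Mitchell (2012) require entropy bounds on the family. Feng and Simon (2020) show that a tuning parameter costs about as much as one model parameter, but they use squared error and Lipschitz dependence on $\lambda$, and their applications keep $\lambda$ above a power of $1/n$. Misclassification error is discontinuous, and the Gaussian path reaches much smaller values of $\lambda$. The pseudo-dimension bounds of Balcan, Khodak, Sharma and Talwalkar (2022), Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) grow with the number of fitted coefficients, which for a kernel machine is of order $n$. None of these results decides the question when the two samples have comparable sizes.

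We prove one positive and one negative result for the Gaussian kernel. Both hold for any number of classes.

1. Let the covariates have a bounded density on $\mathbb R^p$ with exponential tails, and let the class probabilities be arbitrary. With $m$ tuning cases, the selected classifier is within $(n^{1/p}/m)^{1/2}$ of the best on the path, up to logarithmic factors (Theorem 1). This gives consistency in the setting of Lee and Cui with no restriction on $\lambda$.
2. In Hilbert space, hold-out tuning with $m=O(n)$, $V$-fold cross-validation and leave-one-out cross-validation can all be inconsistent (Theorem 2). The distribution does not change with $n$, and the label is independent of the covariates.

It follows that $m/n\to\infty$ is the exact requirement for hold-out tuning in Hilbert space (Corollary 1). The failure also occurs on a cube, with a bounded density, for some infinitely differentiable universal kernel (Corollary 2).

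Overfitting of a selection criterion is a familiar empirical phenomenon (Cawley and Talbot (2010)). The constructions closest to ours are the exponentially long paths of Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012), and the computational hardness results of Sugishita and Carvalho (2025) and Sharma (2026). The device of iterating a three-branch map on widely separated scales comes from this line of work. Those examples are designed data sets. Ours must work for a random sample, in which points are missing or repeated and every label is noisy, and for infinitely many sample sizes at once. The positive result does not bound the number of joints. It uses the analyticity of the kernel to show that few classifiers on the path differ appreciably.

Section 2 gives the optimality conditions and the tuning rules. Section 3 treats finite dimension, and Section 4 constructs the counterexample. Section 5 discusses what remains open.

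## 2. Multicategory SVM and Tuning Rules

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\{1,\dots,k\}$ and $X$ lies in $\mathbb R^p$ or in the sequence space $\ell^2$. Fix $\gamma>0$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\gamma|x-x'|^2)$. Write $K_x=K(x,\cdot)$, and note that $|h(x)|\le\|h\|$ for $h\in\mathcal H$.

It is convenient to replace the usual MSVM coordinates $f^j$, which sum to zero, by $g^j=\{(k-1)f^j+1\}/k$, and $\lambda$ by $\tau=n\lambda k/(k-1)$. With equal misclassification costs, the MSVM then minimizes

$$\sum_{i=1}^n\sum_{j\ne y_i}(g^j(x_i))_+ +\frac\tau2\|\boldsymbol h\|^2,\qquad \|\boldsymbol h\|^2=\sum_{j=1}^k\|h^j\|^2, \tag{2.1}$$

over $g^j=b^j+h^j$ with $h^j\in\mathcal H$, $\sum_jb^j=1$ and $\sum_jh^j=0$. The part $\boldsymbol h=\boldsymbol h_\tau$ of the solution is unique. The intercepts need not be, and our results hold for any choice of them. The classifier is $\phi_\lambda(x)=\operatorname{argmax}_jg^j(x)$, with ties given to the smallest index. A predicted class always has $g^j(x)\ge1/k$.

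The Karush-Kuhn-Tucker (KKT) conditions in Lee and Cui (2006) take the following form. There are $\alpha_i^j\in[0,1]$ with $\alpha_i^{y_i}=0$ such that, for $\bar\alpha_i=\sum_j\alpha_i^j/k$,

$$\tau h^j=\sum_i(\bar\alpha_i-\alpha_i^j)K_{x_i},\qquad \sum_i(\bar\alpha_i-\alpha_i^j)=0, \tag{2.2}$$

$$\alpha_i^j=1\ \text{ if } g^j(x_i)>0,\qquad \alpha_i^j=0\ \text{ if } g^j(x_i)<0\qquad(j\ne y_i). \tag{2.3}$$

Thus $S=\sum_i\alpha_i^j$ is the same for all $j$. The dual problem is to maximize $S-\|\tau\boldsymbol h\|^2/(2\tau)$ over multipliers obeying (2.2). If only one class occurs in the sample, every solution is constant and predicts that class.

**Lemma 1.** *If at least two classes occur in the sample, every solution satisfies*

$$|b^j|\le1+k\|\boldsymbol h\|,\qquad \tau\|h^j\|^2\le\sum_{i:\,y_i=j}(g^j(x_i))_+ .$$

*Moreover, $g^j=0$ for every class $j$ that does not occur.*

**Proof.** Each $g^j$ is nonnegative at some $x_i$. Otherwise $S=0$, so all multipliers vanish and $\boldsymbol h=0$. Then (2.3) gives $b^l\le0$ for every $l$, which is impossible. Hence $b^j\ge-\|\boldsymbol h\|$ for all $j$, and $\sum_jb^j=1$ gives the first bound.

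By (2.2), $\tau\|h^j\|^2=\sum_i(\bar\alpha_i-\alpha_i^j)g^j(x_i)$. A term with $y_i=j$ is at most $(g^j(x_i))_+$. A term with $y_i\ne j$ is nonpositive, and it is negative if $g^j(x_i)>0$, because $\bar\alpha_i<1$. This proves the second bound. For an absent class it also gives $h^j=0$ and $b^j\le0$, so $b^j=0$. ∎

Let $R(\phi)=P(\phi(X)\ne Y)$, and let $R^*$ be the Bayes error rate. *Hold-out tuning* takes any $\hat\lambda\in(0,\infty)$ that minimizes the error rate $R_m(\phi_\lambda)$ on $m$ further independent cases. *Cross-validation* divides the training set into $V\ge2$ equal folds, or into single cases for leave-one-out. It classifies each fold by the fit to the other cases and minimizes the total error over $\lambda\in(0,\infty)$. In every case the output is $\hat\phi=\phi_{\hat\lambda}$, fitted to all $n$ training cases. The rule is *consistent* if $R(\hat\phi)\to R^*$ in probability.

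The next two lemmas record what standard arguments give.

**Lemma 2.** *If $X$ lies in $\mathbb R^p$ or in a compact subset of $\ell^2$, then $\inf_\lambda R(\phi_\lambda)\to R^*$ in probability.*

**Proof.** We may assume that two classes have positive probability. Let $p_j=P(Y=j\mid X=x)$ and $p_*=\max_jp_j$. Since $\sum_j(g^j)_+\ge1$,

$$\sum_j(1-p_j)(g^j)_+-(1-p_*)\ge\sum_j(p_*-p_j)(g^j)_+\ge\frac{p_*-p_{\phi(x)}}k .$$

It therefore suffices to bring the expected hinge loss down to $R^*$.

Take $\tau=\sqrt n$. Comparison with a constant fit gives $\|\boldsymbol h\|^2\le2\sqrt n$, and Lemma 1 gives $b^j=O(n^{1/4})$. Over such functions the empirical and expected hinge losses differ uniformly by $O_P(n^{-1/4})$, by the Rademacher bound for kernel classes (Bartlett and Mendelson (2002)). Since $\tau/n\to0$, the solution does asymptotically as well as any fixed feasible $\boldsymbol g$.

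The indicator vector of the Bayes class has expected hinge loss $R^*$. Feasible functions approximate it in $L^1$, because $\mathcal H$ is dense in $L^1$ in both settings (Steinwart and Christmann (2008, Theorem 4.63), Christmann and Steinwart (2010)). ∎

**Lemma 3.** *For any distribution, hold-out tuning satisfies*

$$E\{R(\hat\phi)-\inf_\lambda R(\phi_\lambda)\}\le C_k\{(n+\log m)/m\}^{1/2}.$$

**Proof.** Fix the signs of the $n(k-1)$ numbers $g^j(x_i)$, $j\ne y_i$. The KKT conditions then define a convex set in the variables $(1/\tau,\boldsymbol b,\boldsymbol h,\boldsymbol\alpha/\tau)$. As $\boldsymbol h$ is determined by $\tau$, it is affine in $1/\tau$ on this set. The predictions at $m$ points thus depend on the signs of at most $mk^2$ affine functions of $(1/\tau,\boldsymbol b)$. Hence the whole path gives at most $3^{n(k-1)}(C_km)^{k+1}$ prediction vectors. Apply the Vapnik-Chervonenkis inequality (Devroye, Györfi and Lugosi (1996, Chapter 12)) conditionally on the training set. ∎

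Lemma 3 says nothing when $m=n$. We show that it can be greatly improved in $\mathbb R^p$ for $p\ge2$, while the requirement $m/n\to\infty$ cannot be relaxed in $\ell^2$.

## 3. Consistency in Finite Dimension

Throughout this section $n\ge3$, and we assume the following.

(A) $X$ has a bounded density on $\mathbb R^p$, and $Ee^{a|X|}<\infty$ for some $a>0$.

Finite mixtures of nondegenerate normal distributions satisfy (A). Constants $C$ may depend on $p$, $k$, $\gamma$ and the law of $X$.

### 3.1. Regularity of the Path

Let $\sigma\in(0,1]$ be the smallest eigenvalue of the matrix $\boldsymbol K=(K(x_i,x_l))$. We first control the path in terms of $\sigma$. Part (c) below deals with a difficulty of the multiclass case. If two coordinates were almost identical functions, minute changes in $\lambda$ could exchange their classes over a large region.

**Lemma 4.** *Suppose that at least two classes occur. Put $\tau_0=\sigma/(3\sqrt n)$, $\tau_1=2kn$ and $\Delta=\sigma/(27k^2n^2)$.*

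*(a) For all $\tau,\tau'>0$, $\|\boldsymbol h_\tau\|^2\le n/\sigma$ and $\|\boldsymbol h_\tau-\boldsymbol h_{\tau'}\|\le|\tau-\tau'|\,\|\boldsymbol h_{\tau'}\|/\tau$.*

*(b) The set of solutions is the same for all $\tau\le\tau_0$, and $\tau\boldsymbol h_\tau$ is the same for all $\tau\ge\tau_1$.*

*(c) If $\tau_0\le\tau\le\tau_1$ and class $j$ is predicted somewhere in $\mathbb R^p$, then $\max_i|g^j(x_i)-g^l(x_i)|\ge\Delta$ for every $l\ne j$.*

**Proof.** (a) Take $b^j=1/k$, and let $h^j$ be the least norm interpolant of the values $I(y_i=j)-1/k$. This fit is feasible, has zero loss, and has squared norm at most $n/\sigma$. The first bound follows.

Next, $-\tau\boldsymbol h_\tau$ is a subgradient at $\boldsymbol h_\tau$ of the convex function obtained by minimizing the loss over $\boldsymbol b$. Hence $\langle\tau\boldsymbol h_\tau-\tau'\boldsymbol h_{\tau'},\boldsymbol h_\tau-\boldsymbol h_{\tau'}\rangle\le0$, which gives the second bound.

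(b) Let $\tau\le\tau_0$. By (2.2) and (a), $|\bar\alpha_i-\alpha_i^j|\le\tau\sqrt n/\sigma\le1/3$ for all $i$ and $j$. Since $\alpha_i^{y_i}=0$, all multipliers are at most $2/3$, and the loss is zero by (2.3). The solutions are therefore the fits of least norm among those with zero loss.

Let $\tau\ge\tau_1$. Then $\|h^j\|\le n/\tau\le1/(2k)$, so a coordinate with $b^j\ge1/k$ is positive everywhere. All its multipliers with $y_i\ne j$ equal one, and $S$ has its largest feasible value. The dual solution thus minimizes $\|\tau\boldsymbol h\|$ over a convex set that does not depend on $\tau$. This determines $\tau\boldsymbol h$.

(c) By Lemma 1, class $j$ occurs in the sample. Let $w$ be the largest value of $(g^j(x_i))_+$ in that class. The same lemma gives

$$1/k\le\sup_xg^j(x)\le w+2\|h^j\|\le w+2(nw/\tau_0)^{1/2}.$$

Hence $w\ge\tau_0/(9k^2n)\ge\Delta$. Let $x_i$ in class $j$ attain $w$. If $g^l(x_i)\le0$, we are done.

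Otherwise $\alpha_i^l=1$ and $\alpha_i^j=0$. The vector $\boldsymbol d=\boldsymbol\alpha^l-\boldsymbol\alpha^j$ then has length at least one, entries in $[-1,1]$, and sum zero. By (2.2),

$$\sum_rd_r\{g^j(x_r)-g^l(x_r)\}=\boldsymbol d^t\boldsymbol K\boldsymbol d/\tau\ge\sigma/\tau_1\ge n\Delta .$$

This proves (c). ∎

### 3.2. Two Properties of the Gaussian Kernel

The first property bounds $\sigma$ for a random design.

**Lemma 5.** *With probability at least $1-C/n$,*

$$\max_i|x_i|\le C\log n\quad\text{and}\quad\log(1/\sigma)\le Cn^{1/p}\log^4n .$$

**Proof.** Put $r=n^{-1/p}$, $J=\lceil2\log n\rceil$ and $\rho=C\log n\ge1$. By (A) and union bounds, the following hold with probability $1-C/n$:

- all $|x_i|\le\rho/2$;
- all pairwise distances are at least $n^{-3}$;
- each $x_i$ has at most $J$ other points within distance $r$.

For the last statement, note that the count is conditionally binomial with bounded mean.

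Let $T_L$ be the Chebyshev polynomial of degree $L$, and define

$$q_i(s)=\frac{T_L(1+2(r^2-s)/\rho^2)}{T_L(1+2r^2/\rho^2)}\prod_{l:\,0<|x_l-x_i|<r}\Big(1-\frac s{|x_l-x_i|^2}\Big).$$

We have $|T_L|\le1$ on $[-1,1]$, and $T_L(1+2u^2)\ge(1+2u)^L/2\ge e^{Lu}/2$ for $0\le u\le1$. For $r^2\le s\le\rho^2$ it follows that $|q_i(s)|\le2e^{-Lr/\rho}(\rho^2n^6)^J$. This is at most $1/(2n)$ for some $L\le Cn^{1/p}\log^3n$. Thus

$$\psi_i(x)=e^{-\gamma|x-x_i|^2}q_i(|x-x_i|^2)$$

equals one at $x_i$ and is at most $1/(2n)$ in absolute value at every other training point.

For a multi-index $\beta$, the function $e^{-\gamma|x|^2}x^\beta$ has squared norm $\beta!/(2\gamma)^{|\beta|}$ (Steinwart and Christmann (2008, Section 4.4)), and the norm is translation invariant. The polynomial $q_i(|x|^2)$ has degree at most $2(L+J)$. The absolute values of its coefficients sum to at most $C^L(1+pn^6)^J$. Therefore $\log\|\psi_i\|\le Cn^{1/p}\log^4n$.

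Given a unit vector $\boldsymbol d$, choose $i$ with $|d_i|$ largest. Then

$$(\boldsymbol d^t\boldsymbol K\boldsymbol d)^{1/2}\|\psi_i\|\ge\Big|\sum_ld_l\psi_i(x_l)\Big|\ge\frac{|d_i|}2\ge\frac1{2\sqrt n},$$

which proves the lemma. ∎

The second property limits the set on which a fitted function can be nearly zero. We use Cartan's minimum modulus theorem (Levin (1980, Chapter I, Theorem 11)). Let $F$ be holomorphic on $|z|\le2er$, with $F(0)=1$ and $|F|\le M$, and let $0<\eta\le1/2$. Then

$$\log|F(z)|\ge-\{2+\log(3e/(2\eta))\}\log M$$

on $|z|\le r$, outside discs whose radii sum to at most $4\eta r$.

**Lemma 6.** *Let $u=b+h$, where $h$ is a finite combination of kernel functions and $|b|+\|h\|\le B$. Suppose $|u(x_0)|\ge\Delta$ for some $|x_0|\le\rho$. For $0<\eta\le1/2$, the set*

$$\big\{x:\ |x|\le\rho,\ |u(x)|<\Delta\,\eta^{C\{\log(B/\Delta)+\rho^2\}}\big\}$$

*has Lebesgue measure at most $C\eta\rho^p$.*

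**Proof.** Write $K(x,x')=Ee^{\mathrm i\langle W,x-x'\rangle}$ with $W\sim N(0,2\gamma I)$. By the Cauchy-Schwarz inequality, the entire extension of $h$ satisfies $|h(x+\mathrm iy)|\le\|h\|e^{2\gamma|y|^2}$.

For each unit vector $v$, apply Cartan's theorem to $F(z)=u(x_0+zv)/u(x_0)$ with $r=2\rho$ and $\log M=\log(B/\Delta)+C\rho^2$. The set in question meets the ray from $x_0$ in direction $v$ in length at most $16\eta\rho$. Integration in polar coordinates about $x_0$ completes the proof. ∎

### 3.3. Counting Classifiers

Define

$$D=n^{1/p}\log^5(nm).$$

**Lemma 7.** *On the event in Lemma 5, the classifiers on the path can be divided into at most $e^{CD}$ groups, depending only on the training set and the law of $X$. All members of a group agree outside a common set of probability at most $1/m$.*

**Proof.** We may assume that two classes occur. By Lemma 4(b), values $\tau<\tau_0$ contribute no new solutions.

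Consider $\tau_0\le\tau\le\tau_1$. Choose $\rho=C\log(nm)$ so that the ball of radius $\rho$ contains the training points and has probability at least $1-1/(2m)$. Given a solution $\boldsymbol g$, apply Lemma 6 to $g^j-g^l$ for each class $j$ that is predicted somewhere and each $l\ne j$. Lemma 4(c) supplies $x_0$. Lemmas 1, 4(a) and 5 give $\log(B/\Delta)\le Cn^{1/p}\log^4n$.

Taking $\eta=(nm)^{-C}$, we obtain a number $\zeta\ge e^{-CD}$, common to all solutions, and a set $U_{\boldsymbol g}$ of probability at most $1/m$. Outside $U_{\boldsymbol g}$ the largest coordinate of $\boldsymbol g$ exceeds every other by at least $\zeta$.

Divide the range of $\tau$ into intervals of length $\zeta\tau_0(\sigma/n)^{1/2}/5$, and the range of each $b^j$ into intervals of length $\zeta/5$. This gives at most $e^{CD}$ boxes. By Lemma 4(a), two solutions in one box differ uniformly by less than $\zeta/2$ in each coordinate. If $\boldsymbol g$ is any solution in a box, all classifiers from that box therefore agree outside $U_{\boldsymbol g}$.

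For $\tau\ge\tau_1$, the function $\boldsymbol h_*=\tau\boldsymbol h$ is fixed. The sign of $g^j-g^l$ is found by comparing $h_*^j-h_*^l$ with the threshold $\tau(b^l-b^j)$. Cut the line at $k^2m$ quantiles of $(h_*^j-h_*^l)(X)$, so that each remaining open interval has probability at most $1/(k^2m)$. Group the solutions by the cut point or open interval that contains each threshold. There are at most $(2k^2m+1)^{k^2}$ such groups, and they have the required property. ∎

Now condition on the training set and take one representative from each group. Apply Bernstein's inequality and a union bound, noting that $D\ge\log n$. With probability at least $1-1/n$, each of the sets in Lemma 7 contains at most $CD$ tuning cases, and all pairs of representatives satisfy

$$|(R-R_m)(\phi)-(R-R_m)(\phi')|\le C\Big\{P(\phi(X)\ne\phi'(X))\frac Dm\Big\}^{1/2}+\frac{CD}m. \tag{3.1}$$

Replacing a representative by another member of its group changes each error rate or probability in (3.1) by at most $CD/m$. So (3.1), with a larger $C$, holds for all pairs on the path. Since $R_m(\hat\phi)\le R_m(\phi_\lambda)$, its right side for the pair $(\hat\phi,\phi_\lambda)$ bounds $R(\hat\phi)-R(\phi_\lambda)$.

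Suppose in addition that the largest conditional class probability exceeds the second largest by at least $\kappa>0$. Then

$$\kappa P(\hat\phi(X)\ne\phi_\lambda(X))\le R(\hat\phi)+R(\phi_\lambda)-2R^*.$$

The right side of (3.1) is then at most $\{R(\hat\phi)+R(\phi_\lambda)-2R^*\}/3+CD/(\kappa m)$. Together with Lemma 2, this establishes the first main result.

**Theorem 1.** *Under (A), hold-out tuning of the Gaussian MSVM over all $\lambda>0$ satisfies, with probability at least $1-C/n$,*

$$R(\hat\phi)\le\inf_{\lambda>0}R(\phi_\lambda)+C\Big\{\frac{n^{1/p}\log^5(nm)}m\Big\}^{1/2}.$$

*If the two largest conditional class probabilities differ by at least $\kappa>0$ almost surely, then also*

$$R(\hat\phi)-R^*\le2\Big\{\inf_{\lambda>0}R(\phi_\lambda)-R^*\Big\}+\frac{Cn^{1/p}\log^5(nm)}{\kappa m}.$$

*Under (A) alone, the rule is consistent whenever $m/(n^{1/p}\log^5n)\to\infty$. This includes $m=n$ for every $p\ge2$.*

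## 4. Inconsistency in Infinite Dimension

Fix one of three rules: $V$-fold cross-validation with $V$ fixed, leave-one-out, or hold-out with $m\to\infty$ and $m\le An$ for infinitely many $n$. We use only sample sizes divisible by $V$ in the first case, and only those with $m\le An$ in the third. For uniform notation, put $m=n$ and $A=1$ for the first two rules. For the last two, put $V=1$ and regard all validation points as a single fold. The *fitting sample* of a validation point is the sample used to classify it.

Let $Y$ be independent of $X$, with probability $3/4$ for class 1 and $1/4$ for class 2. We relabel these classes $+1$ and $-1$. When both occur, Lemma 1 shows that all other coordinates vanish. Then (2.1) says that $f=g^1-g^2=b+h$ minimizes

$$J(f)=\sum_i(1-y_if(x_i))_++\frac\tau2\|h\|^2. \tag{4.1}$$

Also $R(\phi)=R^*+P(\phi(X)=-1)/2$, with $R^*=1/4$.

The law of $X$ is built in stages. Sections 4.1 to 4.3 describe one stage. It starts from any finitely supported law, whose atoms we call *anchors*, and perturbs it so that tuning fails at one large sample size $n$. Its parameters are chosen in the order $n,Q,\delta,\varepsilon,\theta$. Constants in $O(\cdot)$ may depend on all parameters chosen earlier.

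### 4.1. Sites and Sample Counts

Put $\mu=1/\{160V(3A+4)\}$, and let $\nu\ge1$ be a large constant depending only on $V$ and $A$. Let $N=\lfloor n/(40\nu)\rfloor$ and $q=N\mu/n$. We create $N$ *sites* of each of four kinds:

- *switches*, numbered $1,\dots,N$, each of mass $\nu/n$;
- *probes*, one for each switch, each of mass $\mu/n$;
- *linear sources* and *constant sources*, each of mass $\mu/n$.

Sites of mass $\mu/n$ are called *light*. The sources will turn $\lambda$ into a signal, the switches will read successive digits of the signal, and each probe will be classified according to one digit.

The sites have total mass at most $1/20$. Each site $s$ takes its mass from one anchor $a(s)$. For large $n$ this can be arranged so that no anchor loses more than a tenth of its mass. Sites and anchors together are called *nodes*.

For a given sample, let $n_s^+$ and $n_s^-$ count the two labels at node $s$. Put

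$$L_s(u)=n_s^+(1-u)_++n_s^-(1+u)_+,\qquad I_s=-\partial L_s(1)=[-n_s^-,\ n_s^+-n_s^-].$$

A switch is *good* if zero is interior to its interval in every fitting sample. A training or tuning point is *exceptional* if it shares a light site with another such point, or lies on a probe whose switch is not good.

**Lemma 8.** *For suitable $\nu$ and all large $n$, the following hold together with probability at least $2/3$.*

*(i) In every fitting sample, each anchor $a$ has $I_a\supseteq[-r_a-2,r_a+2]$, where $r_a$ is the number of points on the sites attached to $a$.*

*(ii) Exceptional points form at most a fraction $q/(20V)$ of the training points, and likewise of the validation points.*

*(iii) In the training set and in each fold, negative points on each of the three kinds of light site form at least a fraction $q/5$ of the points.*

**Proof.** Statements (i) and (iii) have probability tending to one by the law of large numbers. For (i), note that $(9/10)(1/4)>1/10$, and that deleting one case changes each count by at most one.

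The counts at a switch in a fitting sample are asymptotically independent Poisson variables. Their means are in the ratio $3:1$ and sum to at least $\nu/2$. For leave-one-out, a switch is good if $n_s^-\ge2$ and $n_s^+\ge n_s^-+2$ in the full sample. Thus, for large $\nu$ and $n$, a switch fails to be good with probability at most $\mu$, even given that a specified point lies on its probe.

A point is therefore exceptional with probability at most $3q(1+A)\mu+q\mu=q/(160V)$. By Markov's inequality, each half of (ii) fails with probability at most $1/8$. ∎

### 4.2. A Chain of Switches

Give the sources algebraically independent weights $w_s\in[1,2]$. For coefficients $c_s$ indexed by the sites, with $c_j$ belonging to switch $j$, define the linear forms

$$z_1=Q\Big(\sum_{s\text{ constant}}w_sc_s-5n\sum_{s\text{ linear}}w_sc_s\Big),\qquad z_{j+1}=Q(z_j-2c_j). \tag{4.2}$$

Given a sample and $t>0$, define the *ideal coefficients* recursively by

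$$c_s=\begin{cases}-\dfrac t{5n}\,I(n_s^->n_s^+)&\text{at a linear source},\\[4pt] -(n_s^--n_s^+)_+&\text{at a constant source},\\[2pt] \text{the point of }I_j\text{ nearest to }z_j&\text{at switch }j.\end{cases}$$

For these coefficients $z_1=Q(tM_1-M_0)$, where

$$M_1=\sum_{s\text{ linear}}w_sI(n_s^->n_s^+),\qquad M_0=\sum_{s\text{ constant}}w_s(n_s^--n_s^+)_+ .$$

**Lemma 9.** *Let $Q\ge3n$ be large enough. On the event in Lemma 8, there are a fold and a value $t\in[1/(5n),5n]$ with the following property. For each nonexceptional validation point on a probe $j$, the ideal coefficient $c_j$ from its fitting sample is at most $-1$ if the point is negative and in that fold. It is at least $1$ otherwise.*

**Proof.** For leave-one-out, deleting a point on a probe does not affect the ideal coefficients, so we may use the full sample. There are then $V$ samples to consider, one for each fold.

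By (ii) and (iii), the training set and each fold contain a negative point that is alone on a linear source, and another that is alone on a constant source. Hence $1\le M_0,M_1\le2n$ in each of the $V$ samples.

The ratios $M_0/M_1$ for different folds are distinct. Indeed, $M_0M_1'=M_0'M_1$ would be a polynomial identity in the weights, forcing $M_1$ and $M_1'$ to be proportional as linear forms. But a lone negative point on a linear source in one of the two folds contributes to just one of them. Only finitely many ratios are possible, so distinct ones are separated by a positive amount that does not depend on the sample. Choose the fold with the largest ratio.

In its sample, select an endpoint $e_j$ of each $I_j$. At a good switch, take the lower endpoint if its probe holds a nonexceptional negative point of the chosen fold, and the upper endpoint otherwise. At any other switch, take the lower endpoint if $n_j^-\ge1$, and the upper endpoint otherwise. In all cases $e_j$ is a lower endpoint that is at most $-1$, or an upper endpoint that is at least $1$, or $I_j=\{0\}$.

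Set $z_{N+1}=0$ and, working backwards, $z_j=2e_j+z_{j+1}/Q$. By induction $|z_j|\le3n$. Thus $|z_j-2e_j|\le1$, and the point of $I_j$ nearest to $z_j$ is $e_j$. Consequently $t=(M_0+z_1/Q)/M_1$ gives $c_j=e_j$ for all $j$.

This $t$ is within $3n/Q$ of the largest ratio. For large $Q$ it lies in $[1/(5n),5n]$ and gives $z_1\ge3n$ in the sample of every other fold. There (4.2) gives $z_j\ge3n$ for all $j$, so each $c_j$ is the upper endpoint of its interval. At a good switch this is at least $1$. ∎

We next produce the ideal coefficients from optimality conditions. For a positive definite matrix $G'$ indexed by the sites, consider

$$c_s\in-\partial L_s(F_s),\qquad F_s=1+\frac1t\sum_uG'_{su}c_u. \tag{4.3}$$

These are the conditions for $F$ to minimize $\sum_sL_s(F_s)+(t/2)\langle F-1,G'^{-1}(F-1)\rangle$, so they have a unique solution. For a sample of size at most $n$, it satisfies $\sum_s|c_s|\le n$.

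Define a symmetric matrix $G$ with the following diagonal.

| Site | Linear source | Constant source | Switch $j$ | Probe |
|---|---|---|---|---|
| $G_{ss}$ | $10n$ | $\delta$ | $\delta^{j+1}$ | $\delta^{-N-2}$ |

Write $z_j=\sum_sW_{js}c_s$, where $s$ runs over the sources and earlier switches, and put $G_{js}=G_{sj}=-\delta^{j+1}W_{js}$ for these $s$. The entry between a switch and its own probe is $10n$. All remaining entries are zero. Then

$$G_{su}/(G_{ss}G_{uu})^{1/2}=O(\delta^{1/2})\qquad(s\ne u). \tag{4.4}$$

**Lemma 10.** *Let $\delta$ be small enough, and let $G'$ be symmetric and within $\delta^{N+2}$ of $G$ in each entry. Then $G'$ is positive definite. For every sample of size at most $n$, the solution of (4.3) has these properties.*

*(a) If $t\ge30n^2$, then $F_s\ge1/2$ at every site that is not an occupied probe.*

*(b) If $1/(5n)\le t\le5n$, then $F_s\ge1/2$ at switches and unoccupied sources. At an unoccupied probe $j$, $F_s\le-1/2$ if the ideal $c_j$ is at most $-1$, and $F_s\ge1/2$ if it is at least $1$.*

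**Proof.** The bound (4.4) also holds for $G'$, which gives positive definiteness. All entries except the diagonal entries of probes are at most $11n$ in absolute value, and $c_s=0$ at an unoccupied site. This proves (a).

For (b), note that $c_s>0$ implies $F_s\le1$, and $c_s<0$ implies $F_s\ge-1$. At a probe this forces $c_s=O(\delta^{N+2})$. At every other site it follows that

$$F_s=1+G_{ss}\{c_s-z_s+O(\delta)\}/t,$$

where $z_s=0$ for sources.

By monotonicity of $\partial L_s$, the solution $c$ of $c\in-\partial L_s(1+G_{ss}(c-z)/t)$ is unique and 1-Lipschitz in $z$. At a linear source with $z=0$, substitution shows that it is the ideal coefficient. At a constant source or a switch, $G_{ss}$ is so small that the argument of $L_s$ exceeds $-1$, and the solution is the point of $I_s$ nearest to $z$.

By induction along the chain, the coefficients at sources and switches are within $O(\delta)$ of the ideal ones. Therefore $F_s=1+O(\delta)$ at switches and unoccupied sources, while $F_s=1+10nc_j/t+O(\delta)$ at an unoccupied probe $j$. Since $10n/t\ge2$, part (b) follows. ∎

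### 4.3. Realization by the Gaussian Kernel

Let $v_a$ be the location of anchor $a$. By (4.4), the matrix with entries $G_{su}/K(v_{a(s)},v_{a(u)})$ is positive definite for small $\delta$. Choose vectors $\xi_s\in\ell^2$, orthogonal to all the anchors, for which these entries equal $2\gamma\langle\xi_s,\xi_u\rangle$. Place site $s$ at

$$v_s=v_{a(s)}+\varepsilon\xi_s .$$

Put $\kappa_s=\exp(-\gamma\varepsilon^2|\xi_s|^2)$ and $\psi_s=K_{v_s}-\kappa_sK_{v_{a(s)}}$. Direct calculation shows that $\psi_s$ vanishes at every anchor, and that

$$\langle\psi_s,\psi_u\rangle=\psi_s(v_u)=\kappa_s\kappa_uK(v_{a(s)},v_{a(u)})\big(e^{2\gamma\varepsilon^2\langle\xi_s,\xi_u\rangle}-1\big)=\varepsilon^2G_{su}+O(\varepsilon^4). \tag{4.5}$$

A small correction accounts for the intercept. Let $\chi$ be the combination of the $K_{v_a}$ that equals one at every anchor, and let $\omega>0$ be the sum of its coefficients. Then $\chi(v_s)=\kappa_s$. The function

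$$\tilde\psi_s=\psi_s+(1-\kappa_s)(1-\chi)/\omega$$

vanishes at the anchors. It is a constant plus a kernel expansion whose coefficients sum to zero. The matrix $G'_{su}=\tilde\psi_s(v_u)/\varepsilon^2$ is symmetric and equals $G+O(\varepsilon^2)$, so Lemma 10 applies for small $\varepsilon$. We use this $G'$ in (4.3), and put $F_a=1$ at anchors.

Finally, divide the mass of each node $v$ equally among $n^3$ atoms $v+\eta e$. The vectors $e$, one for each atom, are orthonormal and orthogonal to all nodes. The radius is defined by $1-e^{-2\gamma\eta^2}=\theta$.

Later stages will move $X$ by at most $\theta^2$ in total. We continue to say that a point lies on the node and atom from which it came. For points $x,x'$ on different atoms, belonging to nodes $s,u$,

$$K(x,x')=(1-\theta)K(v_s,v_u)+O(\theta^2). \tag{4.6}$$

The next two lemmas hold when $\delta$, $\varepsilon$ and $\theta$ are successively taken small enough.

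**Lemma 11.** *Let a fitting sample satisfy (i), and let $\tau=\varepsilon^2t$ with $t\ge1/(5n)$. Every minimizer of (4.1) has $|f(x)-F_s|\le1/4$ for all $x$ on node $s$.*

**Proof.** Move each sample point to its node, and call the resulting criterion $J_0$. With $c$ from (4.3), put

$$f_0=b_0+h_0=1+\tau^{-1}\sum_sc_s\tilde\psi_s .$$

Then $f_0(v_s)=F_s$ at every node. The kernel coefficients of $\tau h_0$ sum to zero. They equal $c_s$ at the sites, and $c_a=-\sum_{s:\,a(s)=a}c_s+O(\varepsilon^2)$ at the anchors. By (i), $[c_a-1,c_a+1]\subseteq I_a$.

For any $f=b+h$, summing over all nodes gives

$$J_0(f)-J_0(f_0)=\frac\tau2\|h-h_0\|^2+\sum_s\big\{L_s(f(v_s))-L_s(F_s)+c_s(f(v_s)-F_s)\big\}.$$

Each summand is nonnegative, and the summand of an anchor is at least $|f(v_a)-1|$. In particular, $f_0$ minimizes $J_0$.

Now let $f$ minimize $J$. Both $\|h\|^2$ and $\|h_0\|^2$ are at most $2n/\tau\le10n^2/\varepsilon^2$. Also $\|K_x-K_{v_s}\|=O(\theta^{1/2})$ for $x$ on $s$. Hence $J$ and $J_0$ differ by $O(\theta^{1/2})$ at both $f$ and $f_0$, and so $J_0(f)-J_0(f_0)=O(\theta^{1/2})$. Thus $\|h-h_0\|$ and $f(v_a)-1$ tend to zero with $\theta$, uniformly in $t$ and in the sample. The same is then true of $b-b_0$, and the lemma follows. ∎

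We also need to control arbitrarily small $\lambda$, where this approximation is no longer valid.

**Lemma 12.** *Suppose the $n$ training points lie on different atoms, and a negative point $x_i$ is the only one on probe $s$. For every $0<\tau\le60n^2\varepsilon^2$, every minimizer of (4.1) is negative on all the other atoms of $s$.*

**Proof.** Write $h=\sum_l\beta_lK_{x_l}$. By (4.6), the kernel matrix has smallest eigenvalue at least $\theta/2$. Comparison with the interpolant of the labels gives $\|h\|^2\le2n/\theta$. Hence $\max_l|\beta_l|=O(1/\theta)$, uniformly in $\tau$.

Let $\psi$ be the combination of the $\psi_u$ that equals one at $v_s$ and zero at all other nodes. By (4.4) and (4.5), $\|\psi\|^2\le2\delta^{N+2}/\varepsilon^2$. For $x$ on node $u$, we have $\psi(x)=(1-\theta)^{1/2}\psi(v_u)+O(\theta^2)$. Therefore $\langle h,\psi\rangle=(1-\theta)^{1/2}\beta_i+O(\theta)$, and

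$$|\beta_i|\le2\|\psi\|\,\|h\|+O(\theta). \tag{4.7}$$

Using $\|h\|^2\le2n/\tau$ in (4.7) gives

$$\tau|\beta_i|\le2(240n^3\delta^{N+2})^{1/2}+O(\theta)<1 .$$

The multiplier of $x_i$ is thus below its upper bound, and the KKT conditions give $f(x_i)\le-1$.

Using $\|h\|^2\le2n/\theta$ in (4.7) instead gives $\beta_i=O(\theta^{-1/2})$. For $x$ on another atom of $s$, (4.6) now yields

$$f(x)-f(x_i)=-\theta\beta_i+O(\theta)=O(\theta^{1/2}).$$

So $f(x)<0$ for small $\theta$. ∎

### 4.4. The Selected Solution

The training points lie on different atoms with probability at least $1-1/n$. For large $n$, this event and the event in Lemma 8 hold together with probability at least $1/2$. Assume that they do. All fitting samples have the same size, so each $\lambda$ corresponds to one value of $t=\tau/\varepsilon^2$ for all of them. Let $Z$ be the number of nonexceptional negative validation points.

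A nonexceptional point on a light site leaves that site unoccupied in its own fitting sample. For $t\ge30n^2$, Lemmas 10(a) and 11 therefore show that every nonexceptional validation point is classified as positive. There are at least $Z$ validation errors.

At the value of $t$ in Lemma 9, Lemmas 10(b) and 11 give the same predictions, except that the nonexceptional negative points on probes in the chosen fold are now classified correctly. By (ii) and (iii), there are at least $3qm/(20V)$ of these points. Exceptional points contribute at most $qm/(20V)$ errors. The total is less than $Z$.

Every minimizer of the validation error thus has $t<30n^2$. The training set is at most twice as large as a fitting sample, so the final fit has $\tau\le60n^2\varepsilon^2$. By (ii) and (iii), Lemma 12 applies to at least $qn/10$ probes. For large $n$ we have $q\ge\mu/(50\nu)$, and so

$$R(\hat\phi)-R^*\ge\frac12\cdot\frac{qn}{10}\cdot\frac\mu n(1-n^{-3})\ge\frac{\mu^2}{2000\nu}.$$

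This bound does not depend on the law from which the stage started.

Begin with a point mass and repeat the construction with increasing sample sizes, using the atoms of each stage as the anchors of the next. The displacement at a stage is at most $\varepsilon\max_s|\xi_s|+\eta$, which can be made as small as we wish. We can therefore ensure that the displacements after stage $r$ total at most $\theta_r^2$, where $\theta_r\to0$. The successive random points converge uniformly to a limit $X$. Its support lies within $\theta_r^2$ of a finite set for every $r$, so it is compact. The preceding argument applies to $X$ at the sample size of every stage. This gives the second main result.

**Theorem 2.** *Fix $k\ge2$, $\gamma>0$, and one of the following rules:*

- *hold-out with $m\to\infty$ and $\liminf m/n<\infty$;*
- *$V$-fold cross-validation with $V$ fixed;*
- *leave-one-out cross-validation.*

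*There are a constant $c>0$ and a distribution of $(X,Y)$, with $X$ compactly supported in $\ell^2$ and $Y$ independent of $X$, such that the Gaussian MSVM tuned over all $\lambda>0$ satisfies*

$$P\{R(\hat\phi)\ge R^*+c\}\ge1/2$$

*for infinitely many $n$. This holds however the minimizing $\hat\lambda$ and the intercepts are chosen.*

**Remark 1.** The failure is caused by searching the entire path. By the proof of Lemma 2 and Hoeffding's inequality, hold-out tuning is consistent for the same distribution over any deterministic grid of size $e^{o(m)}$ that contains $\tau=\sqrt n$.

Theorem 2 and Lemmas 2 and 3 identify the required size of the tuning set.

**Corollary 1.** *Let $m=m_n\to\infty$. Hold-out tuning of the Gaussian MSVM over its entire path is consistent for every distribution with $X$ compactly supported in $\ell^2$ if and only if $m/n\to\infty$.*

The construction also shows that smoothness and universality of the kernel cannot replace the Gaussian form in Theorem 1. Here universality means that the kernel's function space is dense in the continuous functions.

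**Corollary 2.** *For every $p\ge1$, the conclusion of Theorem 2 holds for some infinitely differentiable universal kernel on $[0,1]^p$ and some $X$ with a bounded density.*

**Proof.** Represent the atoms of successive stages by nested closed boxes, starting from the cube. At stage $r$, slice each box in proportion to the masses of its descendants, using the coordinate directions in rotation. Shrink each slice about its center to a fraction $1-2^{-r}$ of its volume. The diameters tend to zero, and the limit set $\Omega$ has positive volume. The uniform law on $\Omega$ gives each box the mass of its atom.

Using smooth bump functions, choose $\Psi_r:[0,1]^p\to\ell^2$ equal on each box of stage $r$ to the displacement of its atom at that stage. The boxes are fixed before $\varepsilon$ and $\theta$, so all derivatives of $\Psi_r$ of order at most $r$ can be made smaller than $2^{-r}$. Then $\Psi=\sum_r\Psi_r$ is smooth. It is injective on $\Omega$, because distinct atoms are at least $\sqrt2\eta>2\theta^2$ apart. It carries the uniform law on $\Omega$ to the law in Theorem 2, started from the origin.

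Append to $\Psi$ the coordinates $w(x)(1,x)$, where $w$ is smooth and vanishes exactly on $\Omega$. This makes $\Psi$ injective on the cube and changes no distances on $\Omega$. The kernel $\exp(-\gamma|\Psi(x)-\Psi(x')|^2)$ is smooth and reproduces the example. A Gaussian kernel composed with a continuous injection of a compact metric space into $\ell^2$ is universal (Christmann and Steinwart (2010)). ∎

## 5. Discussion

The statistical cost of choosing $\lambda$ is not determined by the fact that it is a single number. For the Gaussian MSVM under (A), the cost is at most that of about $n^{1/p}$ parameters, however many joints the path has. In Hilbert space it can be as large as the training sample, and standard validation rules then lose consistency.

The counterexample works by making the path run through exponentially many classifications of the probes. It concerns the estimator defined by exact minimization over $\lambda$. Its constant $c$ is small, and we do not suggest that such distributions are typical. It does show that the cap on the number of joints in the implementation of Lee and Cui (2006) has a statistical role. If only $J$ linear pieces are examined, the proof of Lemma 3 bounds the cost of selecting among them with $\log J$ in place of $n$.

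Several cases are not settled here. Theorem 1 does not give consistency for $p=1$ with $m=n$, and it does not cover singular distributions on $\mathbb R^p$. It treats hold-out tuning only, since cross-validation with refitting would also require a comparison of fits from different sample sizes at very small $\lambda$. Finally, we do not know whether $n^{1/p}$ can be replaced by a power of $\log n$ under (A).
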